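# An inversion-free method with the optimal residual–value trade-off for hierarchical convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—*Hierarchical convex optimization* selects, among the minimizers of a first stage criterion $f+g\circ A$, a minimizer of a second stage criterion $\psi$. For smooth and strongly convex $\psi$, Yamagishi and Yamada gave a strongly convergent algorithm that inverts no linear operator. Their theorem gives no rate.**

**In this paper, we determine the worst-case, dimension-free number of proximal evaluations needed to bring the first stage KKT residual below $\varepsilon_1$ and the excess of $\psi$ over its optimal value below $\varepsilon_2$. We assume that a solution and a first stage multiplier exist. The criterion $\psi$ is a smooth convex function plus a Lipschitzian convex function composed with a linear operator, both bounded below. For fixed bounds on the data, the solution and the multiplier, the number is $\Theta(\varepsilon_1^{-1}\varepsilon_2^{-1/2})$ if the smooth part is strongly convex, and $\Theta(\varepsilon_1^{-1}\varepsilon_2^{-1})$ otherwise. An inversion-free iteration attains these bounds, and no randomized proximal method improves them, even with inversions. In the strongly convex case, the outputs of the restarted iteration converge strongly, and both errors are at most $O(N^{-2/3})$ after $N$ steps.**

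## I. INTRODUCTION

A convex optimization problem often has many solutions, and a second criterion can be used to choose among them. The hybrid steepest descent method [2], [3] makes this choice once the solutions are described as fixed points of a nonexpansive operator. For the first stage criterion $f+g\circ A$, Yamagishi and Yamada [1] found an operator for which this method needs no inversion of a linear operator. They proved strong convergence for smooth, strongly convex second stage criteria.

Later work has quantified the progress at the two stages [5]–[9]. The closest results are those of Boţ and coauthors [8], [9]. Under a summability condition on the geometry of the first stage, they obtain a first stage residual $O(N^{-\delta})$ and a second stage error $O(N^{-(1-\delta)})$ after $N$ steps, where $0<\delta<1$. Balancing the two gives $N^{-1/2}$. To our knowledge, it has not been settled whether this trade-off is necessary, or whether the strong convexity assumed in [1] improves it. The difficulty is that $\psi$ does not depend on the dual variable, so it is not strongly convex on the space where splitting algorithms work.

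In this paper, we answer both questions for worst-case guarantees without geometric conditions. Our hypotheses (Assumption 1) are weaker than those of [1]. They require a solution and a first stage multiplier, and they allow a Lipschitzian nonsmooth term in $\psi$.

First, we give an inversion-free iteration with explicit bounds on the residual and on the excess of $\psi$ at the same iterate. Second, we show that restarting it attains the trade-off above. If the smooth part of $\psi$ is strongly convex, the second stage exponent doubles to $2(1-\delta)$ and the outputs converge strongly. Third, we prove that these bounds are optimal up to an absolute constant among all proximal methods, when the dimension is unrestricted. Our second stage bounds are one-sided, since an approximate solution of the first stage may have a value of $\psi$ below the optimal one.

**Notation:** $\mathcal X,\mathcal K,\mathcal G$ are real Hilbert spaces, and products carry the standard inner product. $\Gamma_0(\mathcal X)$ denotes the proper lower semicontinuous convex functions on $\mathcal X$, and $\iota_P$ the indicator function of a set $P$. For a positive self-adjoint operator $D$, we write $\|w\|_D^2:=\langle w,Dw\rangle$. A positive number divided by $0$ is $+\infty$. Standard facts and the proofs of the theorems are in the Appendix.

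## II. Hierarchical Convex Optimization

Let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal K)$, and let $A\colon\mathcal X\to\mathcal K$ be linear with $\|A\|\le\alpha$, where $\alpha>0$. The two stages are

$$\mathcal S_1:=\operatorname*{argmin}_{x\in\mathcal X}\,\bigl(f(x)+g(Ax)\bigr),\tag{1}$$

$$\mathcal S_2:=\operatorname*{argmin}_{x\in\mathcal S_1}\,\psi(x).\tag{2}$$

Their optimal values are denoted by $\varphi_\star$ and $\psi_\star$. Our starting point is the following result.

**Fact 1** ([1, Theorems 1 and 2]). *Suppose that $\mathcal S_1\ne\varnothing$, that $\nabla\psi$ is Lipschitzian and strongly monotone, and that*

$$0\in\operatorname{sri}(\operatorname{dom}g-A\operatorname{dom}f),\tag{3}$$

*where $\operatorname{sri}$ is the strong relative interior. For $\zeta=(x,y)$, put $F(\zeta):=f(x)+g(y)$ and $\mathcal A\zeta:=(Ax-y)/\sqrt{1+\alpha^2}$. Then $\mathcal T\colon(\zeta,\nu)\mapsto(\zeta_{\mathcal T},\nu_{\mathcal T})$, given by*

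$$\zeta_{\mathcal T}=\operatorname{prox}_F(\zeta-\mathcal A^*\mathcal A\zeta+\mathcal A^*\nu),\qquad \nu_{\mathcal T}=\nu-\mathcal A\zeta_{\mathcal T},\tag{4}$$

*is nonexpansive, and the $x$-components of its fixed points form $\mathcal S_1$. With suitable vanishing step sizes, the hybrid steepest descent method for $\mathcal T$ and $\psi(x)+\frac12\|\mathcal A\zeta\|^2+\frac12\|\nu\|^2$ converges strongly, and the $x$-component of its limit solves (2).*

We measure first stage accuracy by the *KKT residual*

$$\operatorname{res}(x,\nu):=\inf\bigl\{\|(a+A^*\nu,\;y-Ax)\|\ \big|\ a\in\partial f(x),\ y\in\partial g^*(\nu)\bigr\}.\tag{5}$$

This quantity is meaningful even when $f$ and $g$ encode constraints. It is also controlled by the fixed point residual of $\mathcal T$ (see Sec. IV-A). We call $\nu_\star$ a *multiplier* if $-A^*\nu_\star\in\partial f(x)$ and $\nu_\star\in\partial g(Ax)$ for some $x$.

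**Assumption 1.** *Let $\kappa>0$ and $\eta\in[0,\kappa]$.*

*(a) $\psi=\psi_0+h\circ B$, where $\psi_0\colon\mathcal X\to\mathbb R$ and $h\colon\mathcal G\to\mathbb R$ are convex and bounded below, and $B\colon\mathcal X\to\mathcal G$ is bounded and linear.*

*(b) $\psi_0$ has a $\kappa_0$-Lipschitzian gradient, $\psi_0-\frac\eta2\|\cdot\|^2$ is convex, $h$ is $\ell$-Lipschitzian, and $\kappa_0+\|B\|\le\kappa$.*

*(c) $\mathcal S_2\neq\varnothing$, and a multiplier exists.*

The hypotheses of Fact 1 imply Assumption 1 with $h=0$, $B=0$ and $\eta>0$ (see Appendix A).

We say that the problem has *size at most $R>0$* if, for some $x_{\star\star}\in\mathcal S_2$ and some multiplier $\nu_\star$,

$$\|x_{\star\star}\|^2+\|\nu_\star\|^2+\ell^2\le R^2,\qquad \psi_\star-\inf\psi_0-\inf h\le\kappa R^2.\tag{6}$$

Under Assumption 1, such an $R$ always exists. A pair $(x,\nu)$ is an *$(\varepsilon_1,\varepsilon_2)$-solution* if

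$$\operatorname{res}(x,\nu)\le\varepsilon_1\quad\text{and}\quad\psi(x)-\psi_\star\le\varepsilon_2.$$

We shall show that the cost of finding such a pair is governed by

$$\mathcal N:=\frac{\alpha R}{\varepsilon_1}\cdot\min\left\{\frac{\kappa R^2}{\varepsilon_2},\ \frac{\kappa R}{\sqrt{\eta\varepsilon_2}}\right\}.\tag{7}$$

## III. Proposed Method

Fix a weight $\lambda>0$ for the second stage, and put

$$\mu:=\lambda\eta,\qquad C:=\alpha+\lambda\kappa,\qquad\hat\psi:=\psi_0-\tfrac\eta2\|\cdot\|^2 .$$

For $w=(x,\nu,\xi)\in\mathcal H:=\mathcal X\times\mathcal K\times\mathcal G$, define $Ew:=(x,0,0)$ and

$$\begin{aligned}\Phi(w)&:=f(x)+g^*(\nu)+\lambda h^*(\xi),\\ V(w)&:=\bigl(A^*\nu+\lambda B^*\xi+\lambda\nabla\hat\psi(x),\ -Ax,\ -\lambda Bx\bigr).\end{aligned}$$

Let $\beta_0:=1$ and $\omega_1:=C$. For $k\ge1$, let

$$q_k:=\sqrt{\omega_k(\omega_k+\mu)},\quad \beta_k:=\frac{q_k}{C+q_k},\quad\omega_{k+1}:=(1-\beta_k)\omega_k,\quad D_k:=\omega_kI+\mu E.\tag{8}$$

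Starting from $w_0=z_0=0$, the proposed iteration is

$$\begin{cases}u_k=(1-\beta_k)w_k+\beta_kz_k\\[2pt] w_{k+1}=J_k\bigl((1-\beta_k)w_k-\beta_kD_{k+1}^{-1}V(u_k)\bigr)\\[2pt] z_{k+1}=z_k+\beta_k^{-1}(w_{k+1}-u_k)-D_{k+1}^{-1}\bigl(V(w_{k+1})-V(u_k)\bigr),\end{cases}\tag{9}$$

where $J_k:=(I+\beta_kD_{k+1}^{-1}\partial\Phi)^{-1}$. We write $w_k=(x_k,\nu_k,\xi_k)$.

**Theorem 1.** *Suppose that Assumption 1 holds and that the problem has size at most $R$. Let $\lambda>0$ and $k\ge1$.*

*(a) We have*

$$\omega_k\le\min\left\{\frac Ck,\ \frac{9C^2}{\lambda\eta k^2}\right\}.$$

*(b) There exist $a_k\in\partial f(x_k)$ and $y_k\in\partial g^*(\nu_k)$ such that*

$$\psi(x_k)-\psi_\star\le\frac{\omega_kR^2}{2\lambda},\tag{10}$$

$$\operatorname{res}(x_k,\nu_k)\le\|(a_k+A^*\nu_k,\ y_k-Ax_k)\|\le(9\lambda\kappa+3\omega_k)R,\tag{11}$$

$$f(x_k)+g(y_k)-\varphi_\star\le\left(\lambda\kappa+\frac{\omega_k}2\right)R^2.\tag{12}$$

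*(c) Let $0<\varepsilon_1\le\alpha R$, $0<\varepsilon_2\le\kappa R^2$ and $\lambda=\varepsilon_1/(15\kappa R)$. Then $(x_k,\nu_k)$ is an $(\varepsilon_1,\varepsilon_2)$-solution for every $k\ge34\,\mathcal N$.*

**Remark 1:** *The iteration is inversion-free. The operator $D_{k+1}^{-1}$ only divides each block by a scalar, and*

$$J_k(x,\nu,\xi)=\bigl(\operatorname{prox}_{\tau_kf}(x),\ \operatorname{prox}_{\sigma_kg^*}(\nu),\ \operatorname{prox}_{\lambda\sigma_kh^*}(\xi)\bigr),$$

*where $\tau_k=\beta_k/(\omega_{k+1}+\mu)$ and $\sigma_k=\beta_k/\omega_{k+1}$. By Moreau's identity, a step costs one proximal evaluation of each of $f,g,h$ and two evaluations of $V$.*

**Remark 2:** *For $\eta=0$, (9) is the fast extragradient method of Lee and Kim [10], in the composite form of Cai, Oikonomou and Zheng [11], applied to a penalized problem. For $\eta>0$, we rebalance the primal and dual steps as in the accelerated method of Chambolle and Pock [12]. The analysis maintains an inequality in the spirit of Nesterov's excessive gap technique [13]. It does not require the penalized problem to have a saddle point.*

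Letting $\lambda$ vanish across successive runs solves (2) without knowledge of $R$.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $(\bar x_n,\bar\nu_n)$ be the output $(x_{k_n},\nu_{k_n})$ of (9) with $\lambda=\lambda_n$, where $\lambda_n\to0$ and $k_n\lambda_n\to\infty$.*

*(a) Every weak sequential cluster point of $(\bar x_n)$ belongs to $\mathcal S_2$.*

*(b) If $\psi$ is strongly convex, then $(\bar x_n)$ converges strongly to the unique solution of (2).*

*(c) Let $\delta\in(0,1)$, $k_n=2^n$ and $\lambda_n=2^{-\delta n}$ for $n\ge0$. After $N\ge1$ steps in total, the latest output $(\bar x,\bar\nu)$ satisfies*

$$\operatorname{res}(\bar x,\bar\nu)\le cN^{-\delta},\qquad \psi(\bar x)-\psi_\star\le\begin{cases}cN^{-(1-\delta)}&\text{if }\eta=0,\\ cN^{-2(1-\delta)}&\text{if }\eta>0,\end{cases}$$

*where $c$ depends only on $\alpha,\kappa,\eta$ and the size $R$. For $\eta>0$ and $\delta=2/3$, both bounds equal $cN^{-2/3}$.*

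To state optimality, we define a *proximal method* as an algorithm that knows $A$, $\psi$ and all the constants, but accesses $f$ and $g$ only through *calls*. A call specifies $\phi\in\{f,g\}$, a point $x$ and a step $\tau>0$. It returns $\operatorname{prox}_{\tau\phi}(x)$ and the value of $\phi$ there. The calls and the output are arbitrary measurable functions of the earlier answers and a random seed. In particular, inversions are allowed and are not counted.

**Theorem 3.** *Let $\alpha,\kappa,R,\varepsilon_1>0$, $\eta\in[0,\kappa]$ and $0<\varepsilon_2\le\kappa R^2/16$. Let $N\ge0$ be an integer with $N+1\le\mathcal N/128$. For an infinite-dimensional real Hilbert space $\mathcal Y$, set*

$$\mathcal X=\mathcal K=\mathcal Y\times\mathbb R,\qquad A=\alpha I,\qquad\psi(p,t)=\tfrac\eta2\|p\|^2+\tfrac\kappa2t^2.$$

*Then, for every proximal method making at most $N$ calls, there exist polyhedral $f$ and $g$ such that*

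*(a) Assumption 1 and condition (3) hold, and the problem has size at most $R$;*

*(b) the output of the method is an $(\varepsilon_1,\varepsilon_2)$-solution with probability at most $1/10$.*

*For deterministic methods, $\dim\mathcal Y\ge2N+2$ suffices.*

**Remark 3:** *For $\varepsilon_1\le\alpha R$ and $\varepsilon_2\le\kappa R^2/16$, the optimal worst-case number of calls therefore lies between $\mathcal N/128-1$ and $2\lceil34\mathcal N\rceil$. The exponents in Theorem 2(c) are optimal as well. Indeed, suppose that a method guarantees $\varepsilon_1=O(N^{-\delta})$ and $\varepsilon_2=O(N^{-\delta'})$, with $\delta,\delta'>0$, uniformly over the problems with given $\alpha,\kappa,\eta,R$. Theorem 3 then forces $\delta+\delta'\le1$ if $\eta=0$, and $\delta+\delta'/2\le1$ if $\eta>0$.*

## IV. Discussions

We compare these results with three earlier approaches.

### A. Hybrid steepest descent method

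Theorem 2(b) extends the primal conclusion of Fact 1 to nonsmooth criteria, and Theorem 2(c) adds optimal rates. Unlike Fact 1, it uses restarts and the constants $\kappa,\eta$, and it does not assert convergence of the dual variable. Sabach and Shtern [5] obtained an $O(1/N)$ first stage rate for a closely related fixed point method, without a second stage rate.

Theorem 3 also covers methods built on $\mathcal T$. To see this, put $c_\alpha:=\sqrt{1+\alpha^2}$, write $\zeta_{\mathcal T}=(x_{\mathcal T},y_{\mathcal T})$, and let $(d_1,d_2):=(I-\mathcal A^*\mathcal A)(\zeta-\zeta_{\mathcal T})$. By (4),

$$d_1+A^*\nu_{\mathcal T}/c_\alpha\in\partial f(x_{\mathcal T}),\qquad\nu':=d_2-\nu_{\mathcal T}/c_\alpha\in\partial g(y_{\mathcal T}).$$

Since $\|d_1+A^*d_2\|\le c_\alpha\|\zeta-\zeta_{\mathcal T}\|$ and $\|y_{\mathcal T}-Ax_{\mathcal T}\|=c_\alpha\|\nu-\nu_{\mathcal T}\|$, we obtain

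$$\operatorname{res}(x_{\mathcal T},\nu')\le c_\alpha\|(\zeta,\nu)-\mathcal T(\zeta,\nu)\|.\tag{13}$$

This also shows why nonexpansivity alone cannot give the exponent $2/3$. In [1], $\psi$ is lifted to a function that is strongly convex in one block of variables and independent of the others. The criterion $\frac\kappa2t^2$ of Theorem 3 with $\eta=0$ has the same form, and one evaluation of $\mathcal T$ costs two calls. By (13), a black-box method for such criteria needs $\Omega(\varepsilon_1^{-1}\varepsilon_2^{-1})$ evaluations to guarantee both a fixed point residual at most $\varepsilon_1$ and $\psi(x_{\mathcal T})\le\psi_\star+\varepsilon_2$.

### B. Diagonal methods

Diagonal methods decrease the second stage weight at every step. For convex minimization over a monotone inclusion, [8] gives a residual $O(N^{-\delta})$ and an absolute second stage error $O(N^{-(1-\delta)})$ at the last iterate, under a summability condition of Attouch–Czarnecki type. Without that condition, its second stage bound concerns an ergodic sequence. The paper [9] treats linear compositions at both stages, with ergodic second stage estimates. Both papers allow more general operators than we do.

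For the problems considered here, Theorem 2(c) needs no summability condition and bounds both errors at one point. It doubles the exponent of the second stage upper bound when $\eta>0$. The results of [6], [7] for strongly monotone second stages do not give this improvement directly. They require strong monotonicity in all variables of the first stage inclusion, which here include $\nu$.

### C. Function value criteria

Zhang, Chen, Xu and Zhang [14] showed that zero-respecting first-order methods cannot in general guarantee a small value of $|\psi(x)-\psi_\star|$. This motivates the one-sided criterion. They also obtained near-optimal bounds, for smooth or Lipschitzian problems, when both stages are measured by function values.

Theorem 3 concerns the residual (5) and makes no claim about that criterion. Its proof uses the device of Woodworth and Srebro [15] of dividing a chain between two proximal oracles. The additional idea is to let the end of the chain move the boundary of $\mathcal S_1$. The slope needed for this is proportional to $\varepsilon_1\varepsilon_2$, which produces the product in (7).

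## Appendix

### A. Selected facts from convex analysis

We use the following standard facts [4]. For $\phi\in\Gamma_0(\mathcal X)$, the function $\phi$ is weakly lower semicontinuous, $\partial\phi$ is monotone, $(\partial\phi)^{-1}=\partial\phi^*$, and $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$. An $\ell$-Lipschitzian convex function has subgradients everywhere, all of norm at most $\ell$. If $\mathcal S_1\neq\varnothing$ and (3) holds, then a multiplier exists [4, Theorems 15.23 and 19.1]. A continuous strongly convex function has a unique minimizer on every nonempty closed convex set.

Adding the two subgradient inequalities that define a multiplier gives

$$f(x)+g(y)-\langle\nu_\star,y-Ax\rangle\ge\varphi_\star\qquad(\forall(x,y)\in\mathcal X\times\mathcal K).\tag{14}$$

The descent lemma, applied to a gradient step of length $1/\kappa$, gives

$$\|\nabla\psi_0(x)\|^2\le2\kappa\,(\psi_0(x)-\inf\psi_0).\tag{15}$$

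Finally, since $\nabla\psi_0=\nabla\hat\psi+\eta I$ and $\nabla\hat\psi$ is monotone,

$$\|\nabla\hat\psi(x)-\nabla\hat\psi(x')\|\le\|\nabla\psi_0(x)-\nabla\psi_0(x')\|.\tag{16}$$

### B. Proof of Theorem 1

**Lemma 1.** *$V$ is monotone. For $\omega>0$, $m\ge0$ and $D=\omega I+mE$,*

$$\|V(w)-V(w')\|_{D^{-1}}\le\frac{C}{\sqrt{\omega(\omega+m)}}\,\|w-w'\|_D .$$

*In particular, $V$ is $C$-Lipschitzian.*

*Proof.* Put $Kx:=(Ax,\lambda Bx)$, so that $\|K\|\le\alpha+\lambda\|B\|$. Write $w=(x,v)$ with $v=(\nu,\xi)$. Then $V$ is the sum of the skew operator $S(x,v):=(K^*v,-Kx)$ and the monotone operator $w\mapsto(\lambda\nabla\hat\psi(x),0)$. For the first operator,

$$\|Sw\|_{D^{-1}}^2=\frac{\|K^*v\|^2}{\omega+m}+\frac{\|Kx\|^2}{\omega}\le\frac{\|K\|^2}{\omega(\omega+m)}\|w\|_D^2.$$

By (16), the second operator has, in the same norms, Lipschitz constant at most $\lambda\kappa_0/(\omega+m)\le\lambda\kappa_0/\sqrt{\omega(\omega+m)}$. Adding the two constants proves the inequality. The last claim is the case $\omega=1$, $m=0$. ∎

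**Lemma 2.** *For $k\ge1$, put $s_k:=-D_kz_k$ and*

$$L_k(w):=\langle s_k,w_k-w\rangle+\frac\mu2\|x_k\|^2-\frac12\|w\|_{D_k}^2 .$$

*Then $s_k\in\partial\Phi(w_k)+V(w_k)$, and*

$$L_k(w)\le-\tfrac12\|w-z_k\|_{D_k}^2\qquad(\forall w\in\mathcal H).\tag{17}$$

*Proof.* For $k\ge0$, let $\tilde z_k:=z_k+\beta_k^{-1}(w_{k+1}-u_k)$. By (9),

$$w_{k+1}=(1-\beta_k)w_k+\beta_k\tilde z_k,\qquad D_{k+1}(\tilde z_k-z_{k+1})=V(w_{k+1})-V(u_k).\tag{18}$$

The definition of $J_k$ gives $-D_{k+1}\tilde z_k-V(u_k)\in\partial\Phi(w_{k+1})$. Together with (18), this proves the inclusion for $s_{k+1}$.

Completing the square gives

$$L_k(w)=L_k(z_k)-\tfrac12\|w-z_k\|_{D_k}^2 .\tag{19}$$

It therefore suffices to prove $L_k(z_k)\le0$, which we do by induction.

For $k=1$, we have $\tilde z_0=w_1$, $u_0=0$ and $L_1(w_1)=-\frac C2\|w_1\|^2$. By (18), Lemma 1 and $D_1\succeq CI$,

$$\|w_1-z_1\|_{D_1}^2=\|V(w_1)-V(0)\|_{D_1^{-1}}^2\le C\|w_1\|^2.$$

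Hence $L_1(z_1)\le0$ by (19).

Now assume (17) for some $k\ge1$, and abbreviate $\beta:=\beta_k$, $\theta:=1-\beta$ and $\tilde z:=\tilde z_k$. By (18),

$$w_{k+1}-w_k=-\beta(w_k-\tilde z),\qquad w_{k+1}-\tilde z=\theta(w_k-\tilde z).$$

Monotonicity of $\partial\Phi+V$ thus gives $\langle s_{k+1}-s_k,w_k-\tilde z\rangle\le0$, and so

$$\langle s_{k+1},w_{k+1}-\tilde z\rangle\le\theta\langle s_k,w_k-\tilde z\rangle .$$

Moreover, $\|x_{k+1}\|^2\le\theta\|x_k\|^2+\beta\|E\tilde z\|^2$ by convexity, and $D_{k+1}=\theta D_k+\beta\mu E$. These three relations and (17) yield

$$L_{k+1}(\tilde z)\le\theta L_k(\tilde z)\le-\frac\theta2\|\tilde z-z_k\|_{D_k}^2.\tag{20}$$

On the other hand, $D_{k+1}\succeq\theta D_k$, $w_{k+1}-u_k=\beta(\tilde z-z_k)$ and $\beta C/q_k=\theta$. By (18) and Lemma 1,

$$\|\tilde z-z_{k+1}\|_{D_{k+1}}^2\le\theta^{-1}\|V(w_{k+1})-V(u_k)\|_{D_k^{-1}}^2\le\theta\|\tilde z-z_k\|_{D_k}^2 .$$

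Combining this with (19) and (20) gives $L_{k+1}(z_{k+1})\le0$. ∎

**(Proof of (a))** By (8), $\omega_{k+1}^{-1}=\omega_k^{-1}(1+q_k/C)$. Since $q_k\ge\omega_k$, we get $\omega_k^{-1}\ge k/C$.

If $\eta>0$, put $t_k:=C/\sqrt{\mu\omega_k}$. Then $t_1\ge1$ because $C\ge\mu$. The inequality $q_k\ge\sqrt{\mu\omega_k}$ gives, inductively, $t_{k+1}^2\ge t_k^2+t_k\ge(t_k+\frac13)^2$. Hence $t_k\ge k/3$, which is the second bound.

**(Proof of (b))** By Lemma 2, there exist $a_k\in\partial f(x_k)$, $y_k\in\partial g^*(\nu_k)$ and $b_k\in\partial h^*(\xi_k)$ such that

$$s_k=\bigl(a_k+A^*\nu_k+\lambda B^*\xi_k+\lambda\nabla\hat\psi(x_k),\ \ y_k-Ax_k,\ \ \lambda(b_k-Bx_k)\bigr).\tag{21}$$

Choose $\xi'\in\partial h(Bx_k)$ and $\nu\in\{0,\nu_\star\}$, and set $w:=(x_{\star\star},\nu,\xi')$. By (6), $\|w\|\le R$. Expanding (21) gives

$$\begin{aligned}\langle s_k,w_k-w\rangle={}&\langle a_k,x_k-x_{\star\star}\rangle+\langle\nu_k,y_k-Ax_{\star\star}\rangle-\langle\nu,y_k-Ax_k\rangle\\&+\lambda\bigl[\langle\nabla\hat\psi(x_k),x_k-x_{\star\star}\rangle+\langle\xi_k,b_k-Bx_{\star\star}\rangle+\langle\xi',Bx_k-b_k\rangle\bigr].\end{aligned}$$

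We apply the subgradient inequality, noting that $\nu_k\in\partial g(y_k)$ and $\xi_k\in\partial h(b_k)$. The first two terms sum to at least $f(x_k)+g(y_k)-\varphi_\star$. The bracket is at least

$$\psi(x_k)-\psi_\star-\tfrac\eta2\|x_k\|^2+\tfrac\eta2\|x_{\star\star}\|^2.$$

Substituting these bounds into (17), we obtain

$$\bigl[f(x_k)+g(y_k)-\langle\nu,y_k-Ax_k\rangle-\varphi_\star\bigr]+\lambda\bigl(\psi(x_k)-\psi_\star\bigr)+\tfrac12\|w-z_k\|_{D_k}^2\le\tfrac12\omega_kR^2.\tag{22}$$

By (6), $\psi(x_k)-\psi_\star\ge-\kappa R^2$. Thus (22) with $\nu=0$ proves (12).

From now on, let $\nu=\nu_\star$ and $m:=\lambda\kappa$. The bracket in (22) is nonnegative by (14). This proves (10), and also

$$\|w-z_k\|_{D_k}^2\le(\omega_k+2m)R^2 .$$

Since $\|D_k\|\le\omega_k+m$, it follows that

$$\|s_k\|\le\|D_kw\|+\|D_k(z_k-w)\|\le\Bigl(\omega_k+m+\sqrt{(\omega_k+m)(\omega_k+2m)}\Bigr)R\le\left(2\omega_k+\tfrac52m\right)R.\tag{23}$$

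It remains to bound the second stage terms in (21). By (6), $\psi_0(x)-\inf\psi_0\le\psi(x)-\psi_\star+\kappa R^2$ for every $x$. Hence (15) and (10) give

$$\lambda\|\nabla\psi_0(x_{\star\star})\|\le\tfrac32mR,\qquad\lambda\|\nabla\psi_0(x_k)\|\le\sqrt{m(2m+\omega_k)}\,R\le\tfrac12(3m+\omega_k)R .$$

By (16),

$$\lambda\|\nabla\hat\psi(x_k)\|\le\lambda\|\nabla\psi_0(x_k)\|+2\lambda\|\nabla\psi_0(x_{\star\star})\|+\lambda\eta\|x_{\star\star}\|\le\tfrac12(11m+\omega_k)R .$$

Also, $\lambda\|B^*\xi_k\|\le\lambda\kappa\ell\le mR$. Adding these two bounds to (23) and using (21), we get

$$\|(a_k+A^*\nu_k,\ y_k-Ax_k)\|\le\left(9m+\tfrac52\omega_k\right)R,$$

which proves (11).

**(Proof of (c))** The choice of $\lambda$ gives $C/\lambda\le16\alpha\kappa R/\varepsilon_1$. By (a), the inequality $\omega_k\le2\lambda\varepsilon_2/R^2$ holds as soon as

$$k\ge\frac C\lambda\min\left\{\frac{R^2}{2\varepsilon_2},\ \frac{3R}{\sqrt{2\eta\varepsilon_2}}\right\}.$$

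The right-hand side is at most $34\mathcal N$, because $48/\sqrt2<34$. For such $k$, (10) gives $\psi(x_k)-\psi_\star\le\varepsilon_2$. Since also $\omega_k\le2\lambda\kappa$, (11) gives $\operatorname{res}(x_k,\nu_k)\le15\lambda\kappa R=\varepsilon_1$. ∎

### C. Proof of Theorem 2

**(Proof of (a))** Let $\bar y_n$ and $\bar\omega_n$ be the final values of $y_k$ and $\omega_k$ in the $n$th run. By Theorem 1(a),

$$\bar\omega_n/\lambda_n\le(\alpha+\lambda_n\kappa)/(k_n\lambda_n)\to0.$$

Therefore (10)–(12) give

$$\limsup_n\psi(\bar x_n)\le\psi_\star,\qquad\bar y_n-A\bar x_n\to0,\qquad\limsup_n\bigl(f(\bar x_n)+g(\bar y_n)\bigr)\le\varphi_\star.$$

If $\bar x_n\rightharpoonup x$ along a subsequence, then $\bar y_n\rightharpoonup Ax$ along that subsequence. Weak lower semicontinuity yields $f(x)+g(Ax)\le\varphi_\star$ and $\psi(x)\le\psi_\star$. Thus $x\in\mathcal S_2$.

**(Proof of (b))** Let $\psi$ be strongly convex with modulus $\eta'>0$. Then $\psi$ is coercive, so $(\bar x_n)$ is bounded, and $\mathcal S_2=\{x_{\star\star}\}$. By (a), $\bar x_n\rightharpoonup x_{\star\star}$. For any $u\in\partial\psi(x_{\star\star})$,

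$$\tfrac{\eta'}2\|\bar x_n-x_{\star\star}\|^2\le\psi(\bar x_n)-\psi_\star-\langle u,\bar x_n-x_{\star\star}\rangle .$$

The upper limit of the right-hand side is at most $0$, so the convergence is strong.

**(Proof of (c))** In every run, $C\le\alpha+\kappa$. Theorem 1 bounds the residual of the $n$th output by $(3\alpha+12\kappa)R\,2^{-\delta n}$. It bounds the excess of $\psi$ by

$$\frac{R^2}2\min\left\{(\alpha+\kappa)\,2^{-(1-\delta)n},\ \frac{9(\alpha+\kappa)^2}{\eta}\,2^{-2(1-\delta)n}\right\}.$$

If run $n$ is the last one completed within $N$ steps, then $2^n>N/4$. The claim follows. ∎

### D. Proof of Theorem 3

We may assume that the method makes exactly $N$ calls. Put $M:=N+1$ and

$$r:=\tfrac12\min\Bigl\{R,\sqrt{\varepsilon_2/\eta}\Bigr\},\quad a:=\frac r{\sqrt M},\quad\rho:=\frac a{4M},\quad d:=\frac{8\varepsilon_2}{\kappa R},\quad\gamma:=\frac{4\varepsilon_1d}a .$$

Then $d\le R/2$ and $\mathcal N=2\alpha\kappa R^2r/(\varepsilon_1\varepsilon_2)$.

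**(The instance)** Let $v_1,\dots,v_M\in\mathcal Y$ be orthonormal vectors, to be chosen below. Set $n_1:=v_1$ and $n_i:=v_i-v_{i-1}$ for $2\le i\le M$, so that $\sum_in_i=v_M$. Define the half-spaces

$$H_1:=\{p\mid\langle n_1,p\rangle\ge a\},\qquad H_i:=\{p\mid\langle n_i,p\rangle\ge-2\rho\}\quad(2\le i\le M).$$

Let $P$ be the intersection of those with odd index, and $Q$ the intersection of those with even index. An empty intersection is $\mathcal Y$. Define

$$\begin{aligned}f(p,t)&:=\iota_P(p)+\max\bigl\{2\varepsilon_1(\tfrac R2-t),\ 0,\ \gamma(\langle v_M,p\rangle-2\rho)\bigr\},\\ g(p,t)&:=\iota_Q(p/\alpha).\end{aligned}\tag{24}$$

**(Proof of (a))** Parts (a) and (b) of Assumption 1 hold with $h=0$, $B=0$ and $\ell=0$. The point $2a\sum_iv_i$ is interior to $P\cap Q$, which gives (3).

Summing the constraints shows that every $p\in P\cap Q$ satisfies

$$\langle v_M,p\rangle\ge a-2(M-1)\rho=\tfrac a2+2\rho .$$

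Equality holds exactly when all the constraints are active, that is, when

$$p\in p_\star+\{v_1,\dots,v_M\}^\perp,\qquad p_\star:=\sum_{i=1}^M\bigl(a-2(i-1)\rho\bigr)v_i .$$

Consequently, $\varphi_\star=\gamma a/2=2\varepsilon_1d$ and

$$\mathcal S_1=\bigl(p_\star+\{v_1,\dots,v_M\}^\perp\bigr)\times[\tfrac R2-d,\infty).$$

Thus $x_{\star\star}:=(p_\star,\frac R2-d)$ belongs to $\mathcal S_2$. Since $\|p_\star\|\le r$ and $d\le R/2$,

$$\psi_\star\le\frac{\varepsilon_2}8+\frac{\kappa R^2}8-\frac{\kappa Rd}4=\frac{\kappa R^2}8-\frac{15}8\varepsilon_2 .\tag{25}$$

We next exhibit a multiplier. Each $-n_i$ is an outward normal to $H_i$ at $p_\star$. Hence

$$\nu_\star:=-\frac\gamma\alpha\Bigl(\sum_{i\text{ even}}n_i,\ 0\Bigr)\in\partial g(Ax_{\star\star}).$$

The third term of the maximum in (24) is active at $x_{\star\star}$, so

$$-A^*\nu_\star=\Bigl(\gamma v_M-\gamma\sum_{i\text{ odd}}n_i,\ 0\Bigr)\in\partial f(x_{\star\star}).$$

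Thus $\nu_\star$ is a multiplier. The vectors $n_i$ with even index are orthogonal and have squared norm $2$. Therefore

$$\|\nu_\star\|\le\frac{\gamma\sqrt M}\alpha=\frac{32\,\varepsilon_1\varepsilon_2M}{\alpha\kappa Rr}=\frac{64RM}{\mathcal N}\le\frac R2 .$$

Together with $\|x_{\star\star}\|^2\le R^2/2$ and (25), this proves (6).

**(A necessary condition for success)** We claim that no pair $((p,t),\nu)$ with $\langle v_M,p\rangle\le\rho$ is an $(\varepsilon_1,\varepsilon_2)$-solution.

If $t\ge R/2$, then $\psi(p,t)\ge\kappa R^2/8>\psi_\star+\varepsilon_2$ by (25).

If $t<R/2$, the maximum in (24) equals its first term near $(p,t)$. Every element of $\partial f(p,t)$ then has last component $-2\varepsilon_1$. If $\partial g^*(\nu)\neq\varnothing$, then $\nu$ is a subgradient of $g$, so its last component is $0$. Hence the residual is at least $2\varepsilon_1$; it is $+\infty$ if either subdifferential is empty. This proves the claim.

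**(Choice of the vectors)** Let $P_j$ and $Q_j$ be defined like $P$ and $Q$, using only $H_1,\dots,H_j$. Put

$$f_j(p,t):=\iota_{P_j}(p)+\max\{2\varepsilon_1(\tfrac R2-t),0\},\qquad g_j(p,t):=\iota_{Q_j}(p/\alpha).$$

Then $f_j\le f$ and $g_j\le g$. Consider the *reference run*, in which the $j$th call is answered using $(f_j,g_j)$.

If the $j$th call of this run is made at $(p,t)$, set $p_j:=p$ for a call to $f$, and $p_j:=p/\alpha$ for a call to $g$. Let $p_M$ be the $\mathcal Y$-component of the primal output. The vectors $p_1,\dots,p_j$ depend only on the seed and on $v_1,\dots,v_{j-1}$.

Successively for $j=1,\dots,M$, choose a nonrandom unit vector $v_j$, orthogonal to $v_1,\dots,v_{j-1}$, such that

$$\Pr\Bigl[\max_{i\le j}|\langle v_j,p_i\rangle|>\rho\Bigr]\le\frac1{10M}.$$

To see that this is possible, take an orthonormal sequence $(e_l)$ orthogonal to $v_1,\dots,v_{j-1}$. By Bessel's inequality, $\max_{i\le j}|\langle e_l,p_i\rangle|\to0$ for every seed, and hence in probability. So $v_j=e_l$ works for large $l$. For a deterministic method with $\dim\mathcal Y\ge2M$, we instead take $v_j$ orthogonal to $v_1,\dots,v_{j-1},p_1,\dots,p_j$.

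By the union bound, with probability at least $9/10$,

$$|\langle v_j,p_i\rangle|\le\rho\qquad(1\le i\le j\le M).\tag{26}$$

**(Proof of (b))** Fix a seed for which (26) holds. We show that every answer in the reference run is also the correct answer for $(f,g)$.

Suppose that call $i\le N$ is a call to $f$. The $\mathcal Y$-component of its answer is the projection $p'$ of $p_i$ onto $P_i$. The difference $p'-p_i$ lies in the span of the $n_l$ with odd $l\le i$.

For every odd $j$ with $i<j\le M$, these normals are orthogonal to $v_{j-1}$ and $v_j$. By (26),

$$\langle n_j,p'\rangle=\langle v_j,p_i\rangle-\langle v_{j-1},p_i\rangle\ge-2\rho .$$

Thus $p'\in P$. Since $M>i$, we also have $\langle v_M,p'\rangle=\langle v_M,p_i\rangle\le\rho$.

It follows that $f=f_i$ at the returned point, while $f\ge f_i$ everywhere. The returned point is therefore also the proximal point for $f$, with the same function value. For a call to $g$, the same argument with even indices shows that the projection of $p_i$ onto $Q_i$ lies in $Q$, so the answer is correct for $g$.

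By induction on the calls, the run on $(f,g)$ coincides with the reference run. Its output satisfies $\langle v_M,p_M\rangle\le\rho$ by (26), so it is not an $(\varepsilon_1,\varepsilon_2)$-solution. ∎

## REFERENCES

[1] M. Yamagishi and I. Yamada. A nonexpansive operator for computationally efficient hierarchical convex optimization. See also, by the same authors: Nonexpansiveness of a linearized augmented Lagrangian operator for hierarchical convex optimization. *Inverse Problems*, 33(4):044003, 2017.

[2] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. *Studies in Computational Mathematics*, 8:473–504, 2001.

[3] I. Yamada and M. Yamagishi. Hierarchical convex optimization by the hybrid steepest descent method with proximal splitting operators: Enhancements of SVM and Lasso. arXiv:2206.15019.

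[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[5] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2):640–660, 2017.

[6] S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511.

[7] D. Cortild, M. Marschner, and M. Staudigl. Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772.

[8] R. I. Boţ, E. Chenchene, and D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.

[9] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

[10] S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In *Advances in Neural Information Processing Systems*, 2021.

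[11] Y. Cai, A. Oikonomou, and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In *International Conference on Machine Learning*, 2024.

[12] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[13] Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM Journal on Optimization*, 16(1):235–249, 2005.

[14] H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
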